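# Private partition selection without contribution bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In private partition selection, every user holds a set of partitions from an unbounded universe. The goal is to publish the popular partitions and never one that nobody holds. Standard mechanisms cap the size or norm of each user's contribution, and their guarantees deteriorate as users' sets grow. We determine when no cap is needed.

Let $\mathcal F$ be the family of sets that a user may hold, and let $d$ be the larger of its Littlestone and dual Littlestone dimensions. If $d$ is finite, there is an $(\varepsilon,\delta)$-differentially private mechanism for $n$ users that releases, with probability one, every partition held by at least $\mathrm{poly}(d,\log(n/\varepsilon\delta))/\varepsilon$ users. This holds even if each user holds infinitely many partitions. If $d$ is infinite, no private mechanism can guarantee a release probability above $t\delta$ for partitions held by $t$ users.

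Earlier techniques for general families give thresholds that grow polynomially with $n$ or depend on the size of the universe. Our main tool is a private construction of a finite set meeting every range that contains polylogarithmically many data points. It also shows that, whenever $d$ is finite, all counts can be released with small relative error and polylogarithmic additive error.

## 1 Introduction

Differential privacy (DP) [DMNS06] requires that no single user have much influence on the distribution of an algorithm's output. The usual way to ensure this is to limit how much data each user contributes, and then to randomize in proportion to the limit.

Partition selection, also called private set union, asks which keys occur in a dataset when the possible keys cannot be listed in advance. A basic measure of a mechanism is its *threshold*, the number of users that guarantees a key's release. Contribution limits are costly when one record gives rise to many keys. A string has all of its prefixes, a basket has all of its sub-baskets, and an equation has all of its solutions. Truncating these sets can discard a key that every user holds. Yet such sets are highly structured, and we ask which structures make truncation unnecessary.

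### 1.1 Related work

Korolova et al. [KKMN09] selected partitions by thresholding noisy counts. Later work improved the way users distribute a bounded weight among their partitions [GGK+20, CCEZ25], proved utility guarantees [DJR26], and tightened the privacy accounting [GDG+26].

With one partition per user, Desfontaines et al. [DVGM22] found the optimal mechanism, whose threshold is $O(\log(1/\delta)/\varepsilon)$. Harrison and Manurangsi [HM26], whose paper is our starting point, found the optimum under approximate Rényi DP. They showed that an optimal mechanism need not exist once users hold several partitions, and gave a mechanism for contributions of bounded size and norm. They also exhibited a numerical cost of releasing counts through additive noise.

Two lines of work apply to general families. First, finite Littlestone dimension characterizes private learning [ALMM19, BuLM20, GGKM21, Lyu25] and the private estimation of all counts within $o(n)$ [BoLM20, GGKM21]. Thresholding such estimates gives a threshold polynomial in $n$, and additive estimates cannot do better (Proposition 18). Second, the PREM algorithm of Ghazi et al. [GGK+25] estimates counts with relative error. It gives a threshold polylogarithmic in $n$, the number of possible partitions, and the number of possible contributions. It therefore gives no bound for an unbounded universe.

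We credit the sources of individual techniques where we use them.

### 1.2 Our contributions

**A characterization of partition selection (Section 4).** Let $\Lambda=\log(3nd/\varepsilon\delta)$. Theorems 14 and 15 show that the best threshold for a family $\mathcal F$ is
$$
O\!\left(d^{11}\Lambda^6/\varepsilon\right)\ \text{ if } d<\infty,
\qquad\text{and at least}\quad \min\{n,1/\delta\}\ \text{ if } d=\infty .
$$
Thus, for fixed $\varepsilon$ and $\delta=n^{-2}$, each family either has a polylogarithmic threshold or has no threshold below $n$. The upper bound does not depend on the size of the universe or of the users' sets. It is information-theoretic, and we have not optimized the exponents. For users holding only a few partitions, the specialized mechanisms above remain better.

**Private nets (Section 3).** For a class of ranges of dimension $d$, we privately find $(2nd)^{O(d)}$ points meeting every range that contains at least $T_0=O(d^4\Lambda^3/\varepsilon)$ users (Theorem 11). There may be nearly $n$ unrelated popular ranges, and one user may lie in all of them, so finding them one at a time and composing is too expensive. In our mechanism, a user pays only for published sets that contain them, and no point lies in more than $d$ published sets. The result reduces any family of finite dimension to a finite one, while changing each count by only a polylogarithmic amount.

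**The cost of releasing counts (Section 5).** When $d$ is finite, all counts can be released with small relative error and polylogarithmic additive error (Theorem 17). Purely additive error must be $\Omega(n^{1/4})$ for some family with $d\le2$.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are natural unless a base is shown, and constants in $O(\cdot)$ are absolute. Unless stated otherwise, $0<\varepsilon\le1$ and $0<\delta<1$.

### 2.1 Privacy tools

A dataset $D$ is a multiset of at most $n$ points of a set $Z$, one for each user. The bound $n$ is public. For $S\subseteq Z$, let $D(S)$ be the number of users in $S$. Two datasets are *neighbors* if one is obtained from the other by adding a user.

**Definition 1 (Differential privacy).** A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(D)\in S)\le e^\varepsilon\,\mathbb P(M(D')\in S)+\delta$ for all neighbors $D,D'$ and all events $S$.

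Both parameters add under adaptive composition.

Our mechanisms are *selection processes*. In each round, the previous outcomes determine a finite set of candidates. They also determine, for each candidate $h$, a *footprint* in $Z$ and a weight function $w_h(D)\ge0$. An additional symbol $\bot$ has weight $1$ and empty footprint. The process draws a candidate or $\bot$ with probability proportional to its weight.

The next lemma adapts the analysis of private set cover in [GLM+10]; see also [KMS21, CL23].

**Lemma 2.** *Consider a selection process with at most $K$ rounds. For $c\ge1$, put*
$$
\kappa=\frac{\varepsilon}{8(c+\log(2/\delta))},\qquad \beta=\frac{\varepsilon\delta}{4K}. \tag{1}
$$
*Suppose the following hold for every history and every ordered pair of neighbors $D,D'$, differing by a user at $z$:*

1. *$w_h(D)=w_h(D')$ unless $z$ is in the footprint of $h$.*
2. *The candidates with $w_h(D)>e^\kappa w_h(D')$ have total weight at most $\beta$ under $D$.*
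3. *No point lies in more than $c$ of the drawn footprints.*

*Then the sequence of outcomes is $(\varepsilon,\delta)$-DP.*

*Proof.* Run the process on $D$. Let $p_t$ be the conditional probability that the footprint drawn in round $t$ contains $z$, and let $B_t$ indicate this event. Since $\mathbb E[e^{-B_t}\mid\text{history}]\le e^{-p_t/2}$, we have $\mathbb E\exp(\sum_t(p_t/2-B_t))\le1$. By condition 3 and Markov's inequality,
$$
\sum_t p_t\le 2(c+\log(2/\delta))
$$
except with probability $\delta/2$. Except with probability $K\beta\le\delta/4$, no candidate described in condition 2 is drawn.

Let $W_t,W_t'\ge1$ be the total weights in round $t$ under $D,D'$. Conditions 1 and 2, applied to $(D',D)$, give $W_t'/W_t\le1+2\kappa p_t+\beta$. Outside the two exceptional events, the log-likelihood ratio of the outcomes is therefore at most
$$
\kappa c+2\kappa\sum_tp_t+K\beta\le \tfrac58\varepsilon+\tfrac14\varepsilon\le\varepsilon. \qquad\square
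$$

We also use a standard limit on reconstruction.

**Lemma 3.** *Let $D$ be a uniformly random subset of $k\le n$ fixed points. Any $(\varepsilon,\delta)$-DP guess of $D$ misclassifies at least $k(1-\delta)/(1+e^\varepsilon)$ of these points in expectation.*

*Proof.* Let $a,b$ be the false positive and false negative probabilities for one point. Privacy gives $1-b\le e^\varepsilon a+\delta$ and $1-a\le e^\varepsilon b+\delta$. Adding them gives $(a+b)/2\ge(1-\delta)/(1+e^\varepsilon)$. $\square$

### 2.2 Partition selection

Let $U$ be a countable universe, and let $\mathcal F\subseteq2^U$ be a public family of possible contributions. Each user holds a member of $\mathcal F$. For $u\in U$, write $R_u=\{x\in\mathcal F:u\in x\}$, so that $D(R_u)$ is the count of $u$.

**Definition 4.** A *partition selection mechanism* for $\mathcal F$ outputs a subset of $\{u:D(R_u)>0\}$. It has *threshold* $T\in\mathbb N$ if, on every dataset, its output contains $\{u:D(R_u)\ge T\}$ with probability one.

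The threshold corresponds to the quantity $n_d$ in [HM26]. Here a mechanism may inspect the users' sets as well as the counts.

### 2.3 Littlestone dimension

Let $\mathcal C\subseteq2^Z$. Consider a complete binary tree whose internal nodes are labeled by points of $Z$. A set $C$ determines a path by turning right exactly at the points of $C$. The *Littlestone dimension* $\mathrm{Ld}(\mathcal C)$ is the supremum of the depths of trees in which members of $\mathcal C$ realize every path [Lit88]. We set $\mathrm{Ld}(\emptyset)=-1$.

For $z\in Z$, put $z^*=\{C\in\mathcal C:z\in C\}$. The *dual class* is $\mathcal C^*=\{z^*:z\in Z\}$.

**Definition 5.** $\dim\mathcal C=\max\{1,\mathrm{Ld}(\mathcal C),\mathrm{Ld}(\mathcal C^*)\}$.

Note that $\dim\mathcal C^*=\dim\mathcal C$. We use the following standard facts. The second and third hold because VC dimension is at most Littlestone dimension.

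- **Prediction** [Lit88]. For a nonempty class $V$ of finite Littlestone dimension, there is a set $\mathrm{soa}(V)$ with this property: for each $z$, the members of $V$ that disagree with $\mathrm{soa}(V)$ at $z$ form a class of smaller Littlestone dimension. Predicting with these sets learns any member of $\mathcal C$ online with at most $\mathrm{Ld}(\mathcal C)$ mistakes, and no deterministic learner has a better bound.
- **Sauer's lemma.** If $\dim\mathcal C\le d$, then $\mathcal C$ has at most $(s+1)^d$ traces on any $s$ points.
- **Nets** [HW87, BEHW89]. Let $Z$ be finite, $\dim\mathcal C\le d$ and $0<\eta\le1/2$. For every $h\subseteq Z$ and distribution $\mu$ on $Z$, there is a nonempty $G\subseteq\operatorname{supp}\mu$ of size $O((d/\eta)\log(1/\eta))$ such that every $C\in\mathcal C$ agreeing with $h$ on $G$ has $\mu(C\triangle h)<\eta$. We call $G$ a *net for $(h,\mu)$*.
- **Ladders** (Shelah and Hodges; see [ALMM19]). If $\dim\mathcal F=\infty$, there are arbitrarily long finite sequences $x_1,x_2,\ldots\in\mathcal F$ and $u_1,u_2,\ldots\in U$ with $u_i\in x_j$ exactly when $j\le i$.

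For example, the family of sets of size at most $k$ has dimension at most $k$. So does any family of the form $u\in x\iff\langle a_x,b_u\rangle=0$, with vectors of length $k$ over a field. In either direction, a learner can predict by the span of its positive examples. This includes the zero sets of polynomials in $k$ fixed monomials, which may be infinite. In contrast, the prefix sets of strings of unbounded length contain arbitrarily long ladders and have infinite dimension.

## 3 Private nets

Throughout this section, $Z$ is finite and $\mathcal R\subseteq2^Z$ is a class of *ranges* with $\dim\mathcal R\le d$. No bound will depend on $|Z|$ or $|\mathcal R|$. Put
$$
\eta=\frac1{3(d+1)} .
$$
Fix an integer $m\ge d$, with $m=O(d^2\log(2d))$, that bounds the size of the nets above for this $\eta$.

### 3.1 Local rank

We first associate a short list of sets with each subclass of $\mathcal R$. These lists play the role of the irreducible classes of [GGKM21] and the essential hypotheses of [Lyu25].

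**Definition 6 (Local rank).** For $H\subseteq\mathcal R$ and $h,S\subseteq Z$, let $H[h,S]$ consist of the members of $H$ that agree with $h$ on $S$. Define
$$
r_q(H,h)=\min_{|S|\le q}\mathrm{Ld}(H[h,S]),\qquad r_q(H)=\max_{h\subseteq Z}r_q(H,h).
$$
For nonempty $H$, let
$$
\mathrm{Gen}_q(H)=\{h\subseteq Z: r_{q+1}(H,h)\ge r_q(H)\},
$$
and let $\mathrm{Gen}_q(\emptyset)=\emptyset$.

Both ranks are nondecreasing in $H$ and nonincreasing in $q$. For nonempty $H$ we have $0\le r_q(H)\le d$, where the lower bound follows by taking $h\in H$. The inequality $r_q(H,h)\ge0$ says that, on any $q$ points, $h$ agrees with some member of $H$. It does not require $h\in H$.

The encoding in the next proof resembles the use of certificates in exact learning [HPRW96].

**Lemma 7.** *If $q\ge d$, then $|\mathrm{Gen}_q(H)|\le(q+1)^d$.*

*Proof.* Assume $H\ne\emptyset$ and let $t=r_q(H)$. Call a labeling of a set $S$ of at most $q$ points *thin* if the members of $H$ consistent with it form a class of Littlestone dimension at most $t$.

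At most one member of $\mathrm{Gen}_q(H)$ extends a given thin labeling. Indeed, suppose $h$ and $h'$ both extend it and differ at $z$. Then $H[h,S\cup\{z\}]$ and $H[h',S\cup\{z\}]$ both have Littlestone dimension at least $t$. Placing $z$ at the root of a tree gives $\mathrm{Ld}(H[h,S])\ge t+1$, a contradiction.

Now encode an arbitrary $h\subseteq Z$. Start with $V=H$, and repeat the following while $\mathrm{Ld}(V)>t$.

- Let $g=\mathrm{soa}(V)$. Since $r_q(H,g)\le t$, there is an ordered set $S$, depending only on $V$, on which the labeling by $g$ is thin.
- If $h$ agrees with $g$ on $S$, stop.
- Otherwise, record the position in $S$ of the first point $z$ of disagreement. Keep in $V$ only the members that agree with $h$ at $z$.

Each recorded position lowers $\mathrm{Ld}(V)$, so the record is a string over $[q]$ of length at most $d$. The record determines the whole run. If the run stops at the second step, $h$ extends the thin labeling of $S$. Otherwise it ends with $\mathrm{Ld}(V)\le t$, and the labeling of the at most $d\le q$ recorded points is thin.

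In both cases the record determines a thin labeling that $h$ extends. There are at most $\sum_{i=0}^dq^i\le(q+1)^d$ records. $\square$

The next lemma uses the minimax argument of Moran and Yehudayoff [MY16].

**Lemma 8.** *If $r_m(H,h)\ge0$, then $h$ is contained in the union of at most $m$ members of $H$.*

*Proof.* Assume $h\neq\emptyset$. For any distribution $\mu$ on $h$, some $R\in H$ agrees with $h$ on a net for $(h,\mu)$, so $\mu(R)\ge1/2$. By the minimax theorem, there is a distribution $\nu$ on $H$ with $\nu(z^*)\ge1/2$ for every $z\in h$. A net for $(\emptyset,\nu)$ in the dual class consists of at most $m$ members of $H$ and meets each such $z^*$. These members cover $h$. $\square$

Both lemmas apply equally to $\mathcal R^*$. For $V\subseteq Z$, write $V^*=\{z^*:z\in V\}\subseteq\mathcal R^*$. The following consequence will limit how often a user is charged.

**Lemma 9.** *For every nonempty $V\subseteq Z$ and $q\ge m$, there is a set $E(V,q)\subseteq V$ of size at most $m(q+1)^d$ such that every range $R$ disjoint from $E(V,q)$ satisfies*
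$$
r_{q+1}((V\cap R)^*)<r_q(V^*).
$$

*Proof.* Each $g\in\mathrm{Gen}_q(V^*)$ is a set of ranges. By Lemma 8 in the dual class, some $m$ or fewer points of $V$ meet all ranges in $g$. Let $E(V,q)$ be the union of these points over all $g$. Lemma 7 bounds its size.

Suppose that $r_{q+1}((V\cap R)^*,g)\ge r_q(V^*)$ for some $g$. By monotonicity, $g\in\mathrm{Gen}_q(V^*)$. The rank is nonnegative, so $g$ agrees at the coordinate $R$ with some $z^*$, where $z\in V\cap R$. Hence $R\in g$, and $R$ meets $E(V,q)$. $\square$

### 3.2 Scores that depend only on the users in a set

We next show that a popular range gives rise to a set $h$ that can be identified robustly from the users inside $h$.

Let $q_j=(j+1)(m+1)$. For $H\subseteq\mathcal R$ and $G\subseteq Z$, put $H_G=\{R\in H:G\subseteq R\}$. With $H$ fixed, say that $G$ *proposes* $h$ if
$$
1\le|G|\le m\quad\text{and}\quad h\in\mathrm{Gen}_{q_j}(H_G)\ \text{ for some } 0\le j\le d.
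$$
Let $s_H(h,D)$ be the least number of users that must be deleted from $D$ so that no set of remaining points proposes $h$. This is a distance to instability, in the spirit of [TS13].

If $G$ proposes $h$, then $G\subseteq h$, because at each point $h$ agrees with some member of $H_G$. Adding a user therefore raises $s_H(h,D)$ by $0$ or $1$, and leaves it unchanged if the user is outside $h$. By Lemma 7, the number of sets with positive score is at most
$$
N=n^m(d+1)(q_d+1)^d .
$$

**Lemma 10.** *If some range in $H$ contains $a\ge1$ users, then $s_H(h,D)>\eta a$ for some $h$.*

*Proof.* Let $A$ be the multiset of these $a$ users, and let $\mu$ be its empirical distribution. For $0\le j\le d+1$, define
$$
H^j=\{R\in H:\mu(R)\ge3\eta j\}.
$$
These classes decrease with $j$, and all contain the given range. The $d+2$ numbers $r_{q_j}(H^j)$ are nonincreasing and lie in $\{0,\dots,d\}$. Thus, for some $j\le d$,
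$$
r_{q_j}(H^j)=r_{q_{j+1}}(H^{j+1})=:t.
$$
Choose $h$ with $r_{q_{j+1}}(H^{j+1},h)=t$. Some member of $H^{j+1}$ agrees with $h$ on a net for $(h,\mu)$, so $\mu(h)>(3j+2)\eta$.

Delete any set of at most $\eta a$ users from $D$. Let $A'$ consist of the remaining users of $A$ that lie in $h$. Then $|A'|>(3j+1)\eta a>0$. Let $G$ be a net for $h$ and the empirical distribution of $A'$. It suffices to show that $G$ proposes $h$.

Every member of $H_G$ agrees with $h$ on $G$, and so misses fewer than $\eta a$ users of $A'$. Hence $H_G\subseteq H^j$ and $r_{q_j}(H_G)\le t$.

On the other hand, if $|S|\le q_j+1$, then $|S\cup G|\le q_{j+1}$ and
$$
H_G[h,S]\supseteq H^{j+1}[h,S\cup G].
$$
The right side has Littlestone dimension at least $t$. Therefore $H_G$ is nonempty and $r_{q_j+1}(H_G,h)\ge t\ge r_{q_j}(H_G)$, as required. $\square$

### 3.3 The mechanism

Take $\kappa,\beta$ from (1) with $c=d$ and $K=nd+1$. Fix the choices in Lemmas 8 and 9 in advance, as functions of their arguments. The mechanism keeps a state for every point of $Z$, whether or not a user is located there. This state depends only on the previous outcomes.

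**Algorithm 1 (Private net).** Set $V_z\leftarrow Z$ and $k_z\leftarrow m$ for all $z\in Z$. Repeat:

1. Set $E\leftarrow\bigcup_{z\in Z}E(V_z,k_z)$ and $H\leftarrow\{R\in\mathcal R:R\cap E=\emptyset\}$.
2. The candidates are the sets $h$ with $r_m(H,h)\ge0$. The footprint of $h$ is $h$, and its weight is
$$
w_h(D)=\begin{cases}(\beta/N)\,e^{\kappa(s_H(h,D)-1)}&s_H(h,D)\ge1,\\0&s_H(h,D)=0.\end{cases}
$$
3. Draw a candidate $h$ or $\bot$. On $\bot$, return $E$.
4. Cover $h$ by at most $m$ ranges of $H$, using Lemma 8. For each $z\in h$, let $R$ be the first of them containing $z$, and set $V_z\leftarrow V_z\cap R$ and $k_z\leftarrow k_z+1$.

**Theorem 11 (Private nets).** *Algorithm 1 is $(\varepsilon,\delta)$-DP, and its output always has size at most $(2nd)^{O(d)}$. With probability at least $1-\delta$, the output meets every $R\in\mathcal R$ with $D(R)\ge T_0$, where $T_0=O(d^4\Lambda^3/\varepsilon)$.*

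*Proof.* *(Progress)* We always have $z\in V_z$, so $r_{k_z}(V_z^*)\in\{0,\dots,d\}$. The ranges used in step 4 avoid $E(V_z,k_z)$. By Lemma 9, this rank falls whenever the drawn set contains $z$. Hence, along any history, each point lies in at most $d$ drawn sets.

A drawn set has positive score, and therefore contains a user. So at most $nd$ sets are drawn, and the algorithm stops within $K$ rounds.

*(Privacy)* We have just verified condition 3 of Lemma 2. Condition 1 holds because the score of $h$ depends only on users in $h$. The inequality $w_h(D)>e^\kappa w_h(D')$ is possible only when the two scores are $1$ and $0$. There are at most $N$ such candidates, each of weight $\beta/N$, which gives condition 2. The output is a function of the outcomes.

*(Size)* Step 4 uses at most $ndm$ ranges in total, and each pair $(V_z,k_z)$ is determined by a sequence of at most $d$ of them. Consequently
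$$
|E|\le(ndm+1)^d\cdot m(m+d+1)^d=(2nd)^{O(d)}.
$$

*(Utility)* Put $T_0=\eta^{-1}\bigl(1+\kappa^{-1}\log(N/\beta^2)\bigr)$. Suppose that a range with at least $T_0$ users avoids the current $E$. Lemma 10 gives a set $h$ with score above $\eta T_0$. Every proposed set is a candidate, since $H_G\subseteq H$ and $q_j\ge m$. The weight of $h$ is at least $1/\beta$, so the algorithm stops in this round with probability at most $\beta$. The total failure probability is at most $K\beta\le\delta$.

Finally, $\eta^{-1}=O(d)$, $\kappa^{-1}=O(d\Lambda/\varepsilon)$ and $\log(N/\beta^2)=O(d^2\Lambda^2)$. $\square$

## 4 Partition selection for general families

A net for symmetric differences lets us replace the universe by a bounded set of representatives. Public samples are used in this way in [ABM19]. Here the net is computed from the private data.

**Theorem 12 (Private covers).** *Let $U$ be finite and $\dim\mathcal F\le d$. There is an $(\varepsilon,\delta)$-DP mechanism that outputs $U'\subseteq U$, with $|U'|\le(2nd)^{O(d^2)}$, and a map $\rho:U\to U'$. With probability at least $1-\delta$, every $u\in U$ satisfies*
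$$
D(R_u\triangle R_{\rho(u)})<T_1,\qquad\text{where } T_1=O(d^4\Lambda^3/\varepsilon).
$$

*Proof.* Let $\mathcal R=\{R_u\triangle R_v:u,v\in U\}$, a class on $Z=\mathcal F$. A standard counting argument gives $\dim\mathcal R\le10d$, as follows.

In a tree of depth $t$, the path of $R_u\triangle R_v$ is determined by the positions at which the optimal online learners for $R_u$ and $R_v$ make mistakes. So at most $\binom t{\le d}^2$ paths are realized. In a tree for the dual class, a path is determined by the mistakes of the learner for $x\in\mathcal F$ on the $2t$ partitions encountered. So at most $\binom{2t}{\le d}$ paths are realized. For $t=10d$, these numbers are at most $(10e)^{2d}$ and $(20e)^d$, and both are less than $2^t$.

Apply Theorem 11 to $\mathcal R$ to obtain $E$. Group the partitions by the trace $R_u\cap E$, and let $\rho(u)$ be the first member of the group of $u$. By Sauer's lemma there are at most $(|E|+1)^d$ groups. The range $R_u\triangle R_{\rho(u)}$ avoids $E$, which gives the bound on its count. $\square$

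### 4.1 Selection among the representatives

For the finite problem we use a simplified, selection-only version of the peeling strategy in PREM [GGK+25].

**Lemma 13.** *Let $Z$ be finite, let $\mathcal Q\subseteq2^Z$ be nonempty, and let $\tau\ge0$. Put*
$$
b=\lfloor\log_2|Z|\rfloor+1,\qquad c=b(\lfloor\log_2n\rfloor+1),\qquad K=c(|\mathcal Q|+1).
$$
*With $\kappa,\beta$ as in (1), let $\gamma=\kappa^{-1}\log(|\mathcal Q|/\beta)$ and $\theta=\tau+2\gamma$. There is an $(\varepsilon,\delta)$-DP mechanism that, with probability at least $1-\delta$, accepts every $Q\in\mathcal Q$ with $D(Q)\ge5bc\theta$ and no $Q$ with $D(Q)\le\tau$.*

*Proof.* The mechanism runs phases $p=0,\dots,\lfloor\log_2n\rfloor$, each consisting of $b$ passes. Write $n_p=n2^{-p}$. Each pass starts from a region $A_0\subseteq Z$. The first pass of phase $0$ starts from $Z$. The first pass of a later phase starts from all points *postponed* in the previous phase. Any other pass starts from the points *forwarded* by the previous pass.

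A pass maintains a region $A$, initially $A_0$. Its candidates are the sets $Q\in\mathcal Q$ that meet $A$, with footprints $Q\cap A$. Call a candidate *wide* if
$$
|Q\cap A|\ge\sigma:=2b\theta|A_0|/n_p,
$$
and *narrow* otherwise. This classification counts points of $Z$ and does not use the data. The weights are
$$
w_Q(D)=\begin{cases}\exp\bigl(\kappa(\theta-\gamma-D(Q\cap A))\bigr)&Q\text{ wide},\\ \exp\bigl(\kappa(D(Q\cap A)-4b\theta-\gamma)\bigr)&Q\text{ narrow}.\end{cases}
$$
When $Q$ is drawn, its footprint is removed from $A$. These points are postponed if $Q$ is wide, and forwarded if $Q$ is narrow. When $\bot$ is drawn, all currently wide candidates are accepted and the pass ends.

*(Privacy)* There are $c$ passes, each with at most $|\mathcal Q|+1$ rounds. The footprints drawn within a pass are disjoint. A user changes a weight by a factor of at most $e^\kappa$, and only when the user is in the footprint. Lemma 2 applies.

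*(Utility)* Except with probability $2K\beta\le\delta$, every drawn candidate has weight above $e^{-\kappa\gamma}$, and $\bot$ is drawn only when all weights are below $e^{\kappa\gamma}$. Assume this event. It has two consequences:

- A drawn wide footprint has fewer than $\theta$ users, and a drawn narrow footprint has more than $4b\theta$.
- At the end of a pass, every wide footprint has more than $\tau$ users, and every narrow footprint has fewer than $4b\theta+2\gamma\le5b\theta$.

In particular, every accepted set has more than $\tau$ users.

We claim that phase $p$ starts with at most $n_p$ users. This holds for $p=0$. Assume it for $p$, and consider a pass of that phase. It draws at most $|A_0|/\sigma=n_p/(2b\theta)$ wide sets, and so postpones at most $n_p/(2b)$ users. Summing over the $b$ passes proves the claim for $p+1$. The last phase postpones fewer than one user, hence none.

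A pass also draws at most $n_p/(4b\theta)$ narrow sets, and so forwards at most $\sigma n_p/(4b\theta)=|A_0|/2$ points. Since $2^b>|Z|$, the last pass of each phase forwards nothing.

Every user therefore lies in the final region $A$ of some pass. A set that is never accepted has fewer than $5b\theta$ users in each of these $c$ regions. $\square$

### 4.2 Families of finite dimension

**Theorem 14 (Main theorem).** *If $\dim\mathcal F\le d<\infty$, there is an $(\varepsilon,\delta)$-DP partition selection mechanism for $\mathcal F$ with threshold*
$$
T=O\!\left(\frac{d^{11}}{\varepsilon}\log^6\frac{3nd}{\varepsilon\delta}\right).
$$

*Proof.* *(Finite universes)* We run two steps, each with parameters $(\varepsilon/2,\delta/10)$. First obtain $U'$ and $\rho$ from Theorem 12. Then replace each user's set by its trace on $U'$, and apply Lemma 13 with
$$
Z=\{x\cap U':x\in\mathcal F\},\qquad \mathcal Q=\bigl\{\{z\in Z:v\in z\}:v\in U'\bigr\},\qquad\tau=T_1.
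$$
Let $Y$ consist of the partitions $u$ whose representative $\rho(u)$ is accepted. This output is $(\varepsilon,\delta/5)$-DP.

Both steps succeed with probability at least $1-\delta/5$. In that case, a partition of count zero has a representative of count below $T_1$, and is not in $Y$. A partition of count at least $5bc\theta+T_1$ is in $Y$.

For every outcome of the first step, $\log|\mathcal Q|=O(d^2\Lambda)$, and Sauer's lemma gives $b=O(d^3\Lambda)$. Hence $c=O(d^3\Lambda^2)$ and $\theta=O(d^5\Lambda^3/\varepsilon)$. Thus $5bc\theta+T_1$ is at most a fixed integer $T=O(d^{11}\Lambda^6/\varepsilon)$.

*(Probability one)* Remove from $Y$ every partition of count zero, and add every partition of count at least $T$. On each dataset this changes the output with probability at most $\delta/5$. The corrected mechanism is therefore $(\varepsilon,\delta')$-DP with
$$
\delta'=\delta/5+(1+e^\varepsilon)\delta/5\le\delta.
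$$

*(Infinite universes)* Let $M_k$ be this mechanism applied to the users' traces on the first $k$ partitions of $U$. Taking traces does not increase the dimension, so the same $T$ works for all $k$. Fix a nonprincipal ultrafilter on $\mathbb N$. For each $D$, let $M(D)$ be the weak limit along it of the laws of $M_k(D)$ on the compact space $2^U$.

The probabilities of events involving finitely many partitions converge. Such events therefore satisfy the privacy inequality, and they approximate every Borel event under the sum of the laws of $M(D)$ and $M(D')$. So $M$ is $(\varepsilon,\delta)$-DP. Each partition of count zero is released with probability $0$, and each partition of count at least $T$ with probability $1$. Since $U$ is countable, these guarantees hold simultaneously. $\square$

### 4.3 Non-existence of useful mechanisms in infinite dimension

Publishing each user's whole set independently with probability $\delta$ is $(0,\delta)$-DP. It releases a partition of count $t$ with probability $1-(1-\delta)^t$. In infinite dimension this is essentially the best possible guarantee, however large $\varepsilon$ is. The proof combines the Ramsey argument of [ALMM19] with Hilbert's inequality [HLP52], which states that real vectors $f,g$ satisfy
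$$
\Bigl|\sum_{i\ne j}\frac{g_if_j}{i-j}\Bigr|\le\pi\|g\|_2\|f\|_2.
$$

**Theorem 15.** *Let $\dim\mathcal F=\infty$, and let $M$ be an $(\varepsilon,\delta)$-DP partition selection mechanism for $\mathcal F$, with any finite $\varepsilon$. For every $t\in[n]$,*
$$
\inf\ \mathbb P(u\in M(D))\le t\delta,
$$
*where the infimum is over datasets $D$ of $t$ users and partitions $u$ held by all of them. In particular, any threshold of $M$ is at least $\min\{n,1/\delta\}$.*

*Proof.* Fix $\xi>0$ and an integer $\ell\ge3$, and take a sufficiently long ladder. For an index set $I=\{i_0<\dots<i_t\}$ and $0\le r\le t$, define
$$
p_r(I)=\mathbb P\bigl(u_{i_r}\in M(\{x_i:i\in I\setminus\{i_r\}\})\bigr).
$$
In this dataset the count of $u_{i_r}$ is $r$. Color $I$ by the vector $(p_0(I),\dots,p_t(I))$, rounded down to multiples of $\xi$. By Ramsey's theorem, there are $\ell+t-1$ indices whose $(t+1)$-subsets all have the same color $(p_0,\dots,p_t)$. Partitions of count zero are never released, so $p_0=0$.

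Fix $r\in[t]$. Let $D_0$ contain the users given by the first $r-1$ and the last $t-r$ of these indices. Rename the remaining indices $1,\dots,\ell$, and let $D_j$ be $D_0$ together with $x_j$. Then
$$
\mathbb P(u_i\in M(D_j))\ge p_r\quad(i>j),\qquad \mathbb P(u_i\in M(D_j))\le p_{r-1}+\xi\quad(i<j).
$$

Let $P_j$ be the law of $M(D_j)\cap\{u_1,\dots,u_\ell\}$. On the support of $P_0$, define $f_j=\min\{P_j/P_0,e^\varepsilon\}$, and let $g_i$ indicate the release of $u_i$. By privacy, the measure $f_jP_0$ is obtained from $P_j$ by removing mass at most $\delta$. Thus $a_{ij}=\mathbb E_{P_0}[g_if_j]$ satisfies
$$
a_{ij}-a_{ji}\ge p_r-p_{r-1}-\delta-\xi\qquad(i>j).
$$
Applying Hilbert's inequality at each outcome and taking expectations gives
$$
\sum_{i>j}\frac{a_{ij}-a_{ji}}{i-j}\le\pi\ell e^\varepsilon.
$$
Since $\sum_{i>j}1/(i-j)\ge\ell(\log\ell-1)$, we obtain
$$
p_r-p_{r-1}\le\delta+\xi+\frac{\pi e^\varepsilon}{\log\ell-1}.
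$$
Sum over $r\in[t]$ and use $p_t(I)\le p_t+\xi$. The theorem follows as $\xi\to0$ and $\ell\to\infty$. $\square$

Theorems 14 and 15 also hold for $\delta$-approximate $(\alpha,\varepsilon)$-Rényi DP, the notion used in [HM26], at every order $\alpha>1$. That notion is implied by $(\varepsilon,\delta)$-DP. Conversely, for each $\xi>0$ it implies $(\varepsilon',\delta+\xi)$-DP with some finite $\varepsilon'$ (see [HM26, Section 2.1]).

**Remark 16.** Polynomial dependence on $d$ cannot be avoided in general. For $k\le n$, let $U=2^{[k]}$, and let $\mathcal F$ consist of the sets $x_j=\{u:j\in u\}$ for $j\in[k]$. Then $\dim\mathcal F=k$. Identify a dataset of distinct users with $D\subseteq[k]$. The partition $[k]\setminus D$ is never released. A largest unreleased partition is therefore at least as large, and it contains fewer than $T$ elements of $D$. Its complement differs from $D$ in fewer than $2T$ places. For $\delta\le1/2$, Lemma 3 gives $T=\Omega(k)$.

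## 5 Releasing counts

We now consider the cost of releasing counts along with the partitions. For general families, it depends on whether relative error is allowed.

We use the following result of [GGK+25]. For finite $Z$, a family $\mathcal Q\subseteq2^Z$ and $0<\zeta<1/2$, there is an $(\varepsilon,\delta)$-DP mechanism that, with probability at least $0.99$, estimates every $D(Q)$ within
$$
\zeta D(Q)+\mathrm{poly}\bigl(\log|Z|,\log|\mathcal Q|,\log n,\log(1/\delta),1/\varepsilon,1/\zeta\bigr).
$$
Datasets smaller than $n$ can be padded with a point belonging to no query.

**Theorem 17.** *If $\dim\mathcal F\le d<\infty$, there is an $(\varepsilon,\delta)$-DP mechanism that, with probability at least $0.9$, simultaneously estimates every count $D(R_u)$ within*
$$
\zeta D(R_u)+\mathrm{poly}(d,\Lambda,1/\varepsilon,1/\zeta).
$$

*Proof.* For finite $U$, apply Theorem 12, and then apply the result above to the representatives as in the proof of Theorem 14. Use parameters $(\varepsilon/2,\delta/100)$ for both steps. Report for $u$ the estimate for $\rho(u)$. The two counts differ by less than $T_1$, and both $\log|Z|$ and $\log|\mathcal Q|$ are $O(d^3\Lambda)$.

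For infinite $U$, round the estimates into $\{0,\dots,n\}$ and take the same ultrafilter limit on $\{0,\dots,n\}^U$. The accuracy guarantee holds with probability at least $0.9$ on each finite set of partitions, and hence on all of $U$. $\square$

The relative term cannot be removed. This follows from a standard spectral reconstruction argument, of the kind used in [MN12].

**Proposition 18.** *There is a family with $\dim\mathcal F\le2$ for which any $(1,0.1)$-DP mechanism that estimates all counts within $\Gamma$, with probability at least $0.9$, has $\Gamma=\Omega(n^{1/4})$.*

*Proof.* Take disjoint projective planes of orders $2,4,8,\dots$. Let $U$ be their points and $\mathcal F$ their lines. Two distinct positive examples determine the target in both the primal and the dual class, so $\dim\mathcal F\le2$.

For $n\ge7$, choose a plane of order $s=\Omega(\sqrt n)$ with $k=s^2+s+1\le n$ lines. Let $D$ be a uniformly random set of its lines. The incidence matrix $B$ satisfies $B^\top B=sI+J$, where $J$ is the all-ones matrix, so its singular values are at least $\sqrt s$.

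When the estimates are accurate, applying $B^{-1}$ recovers the indicator vector of $D$ with squared error at most $k\Gamma^2/s$. Rounding then misclassifies at most $4k\Gamma^2/s$ lines. Lemma 3 gives
$$
0.1+4\Gamma^2/s\ge0.9/(1+e)>0.24 . \qquad\square
$$

For this family, selection has a polylogarithmic threshold, while counts with purely additive error require polynomial error.

## 6 Conclusion

Partition selection admits a polylogarithmic threshold exactly when the family of possible contributions has finite Littlestone dimension. Capping the number of partitions per user is one way to guarantee this, and algebraic structure is another. Under the same condition, counts can be released with relative error. Several questions remain open.

- **Efficient mechanisms:** Algorithm 1 computes Littlestone dimensions and enumerates groups of users. Efficient versions for specific families, such as linear subspaces, would be useful.
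- **Sharper thresholds:** For the worst family of dimension $d$, we only know that the exponent of $d$ lies between $1$ and $11$.
- **Dependence on the number of users:** When $\delta\le1/n$, the factors of $\log n$ are absorbed by $\log(1/\delta)$. We do not characterize the families whose threshold stays bounded as $n\to\infty$ with $\delta$ fixed.

## References

[ABM19] N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS, 2019.

[ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.

[BoLM20] O. Bousquet, R. Livni, S. Moran. Synthetic data generators: sequential and private. NeurIPS, 2020.

[BuLM20] M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS, 2020.

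[CCEZ25] J. Chen, V. Cohen-Addad, A. Epasto, M. Zadimoghaddam. Scalable private partition selection via adaptive weighting. ICML, 2025.

[CL23] E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.

[DJR26] T. Dick, M. Joseph, V. Raman. Missing mass for differentially private domain discovery. arXiv:2603.14016, 2026.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[DVGM22] D. Desfontaines, J. Voss, B. Gipson, C. Mandayam. Differentially private partition selection. PoPETS, 2022.

[GDG+26] G. Ganev, V. Doroshenko, A. Ganesh, J. F. Gomez, R. McKenna, B. Kulynych. Tight end-to-end accounting for differentially private synthetic data. arXiv:2610.17249, 2026.

[GGK+20] S. Gopi, P. Gulhane, J. Kulkarni, J. H. Shen, M. Shokouhi, S. Yekhanin. Differentially private set union. ICML, 2020.

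[GGK+25] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, S. Sachdeva. PREM: Privately answering statistical queries with relative error. COLT, 2025.

[GGKM21] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC, 2021.

[GLM+10] A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA, 2010.

[HLP52] G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

[HM26] C. Harrison, P. Manurangsi. Optimal partition selection with Rényi differential privacy. arXiv:2603.09167, 2026.

[HPRW96] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins. How many queries are needed to learn? JACM, 1996.

[HW87] D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete & Computational Geometry, 1987.

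[KKMN09] A. Korolova, K. Kenthapadi, N. Mishra, A. Ntoulas. Releasing search queries and clicks privately. WWW, 2009.

[KMS21] H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT, 2021.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning, 1988.

[Lyu25] X. Lyu. Private learning of Littlestone classes, revisited. arXiv preprint, 2025.

[MN12] S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. STOC, 2012.

[MY16] S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. JACM, 2016.

[TS13] A. Thakurta, A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. COLT, 2013.
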